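# Best Arm Identification for Semiparametric Bandits Is Feedback Communication

Claude

*Autonomous unpublished manuscript*

## Abstract

In a semiparametric bandit, the reward is a linear function of the chosen arm plus an arbitrary baseline. Existing guarantees for Best Arm Identification (BAI) depend on the baseline only through a known bound on its size. We determine the exact asymptotic sample complexity for every stationary ergodic baseline, among algorithms that are correct for all baselines. It equals $\log(1/\delta)/C_D$, where $D$ is the delay with which the baseline may react to the learner. For baselines fixed in advance, $C_\infty$ is the feedback capacity of a family of additive-noise channels. For finite $D$, the receiver in those channels may look only $D$ steps ahead. For each $D$, one algorithm attains this limit on all instances, with no boundedness, moment or mixing assumption. For Gaussian baselines and small gaps, we evaluate the limit within a factor $\pi$. The effective noise variance decreases from the geometric mean of the spectrum at $D=0$ to its minimum at $D=\infty$. The price of allowing the baseline to react is therefore unbounded.

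## 1 Introduction

In fixed-confidence BAI, a learner samples arms until it can name the best one with error probability at most $\delta$. For stochastic bandits, including linear ones, the optimal number of samples is known exactly as $\delta\to0$ (Chernoff, 1959; Garivier and Kaufmann, 2016; Jedra and Proutiere, 2020).

Real experiments also contain trends, cycles and population changes that affect all arms at once. The **semiparametric reward model** (Greenewald et al., 2017; Krishnamurthy et al., 2018) describes them by
$$r_t=x_{a_t}^\top\theta^\star+\nu_t+\eta_t,$$
where $\nu_t$ is an unmodeled baseline and $\eta_t$ is noise. We call $\xi_t=\nu_t+\eta_t$ the *disturbance*. Kim et al. (2025) gave the first BAI guarantees in this model. Kim (2026) showed that, for bounded baselines, the complexity matches that of a shifted linear bandit up to logarithmic factors and an additive $d^2$.

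**Motivating Examples.** Baselines differ in how predictable they are and in how quickly they can react to the learner.

- *Clinical trials.* Untreated outcomes are classically regarded as fixed before randomization. If recruiters learn past assignments, the baseline can react after a lag.
- *Online experiments.* Traffic has large but highly predictable daily cycles.
- *Mobile health.* A user's state is strongly autocorrelated and may respond to the last intervention.

**Transductive Fixed-Confidence BAI.** As in Fiez et al. (2019) and Kim (2026), the learner samples from $\mathcal X=\{x_1,\dots,x_K\}\subset\mathbb R^d$. It must find the maximizer $z^\star$ of $z^\top\theta^\star$ over a finite set $\mathcal Z\subset\mathbb R^d$.

### 1.1 Research Questions

The lower bound of Kim (2026) uses a constant baseline. The upper bound grows like $(R+\alpha)^2$ when $|\nu_t|\le R$ and the noise is $\alpha$-sub-Gaussian. Neither says what a given baseline costs. We ask:

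- **Q1.** What is the exact sample complexity, as a function of both $\theta^\star$ and the baseline?
- **Q2.** Can one algorithm attain it while knowing nothing about the baseline?
- **Q3.** What is the cost of guarding against a baseline that reacts to the learner?

### 1.2 Result Overview and Contribution

The answers rest on one observation. If $\theta$ is the true parameter, the residuals $r_t-x_{a_t}^\top\theta$ equal the disturbance, so they cannot reveal the learner's fresh random choices. A learner that *can* recover those choices from the residuals of $\theta$ has therefore refuted $\theta$. We show that, when baselines are unrestricted, there is no other source of evidence.

- **Lower bound:** Every $\delta$-correct algorithm needs $(1-o(1))\log(1/\delta)/C_D$ samples to stop with high probability, where $C_D$ is a channel capacity. For finite $D$, the bound also holds in expectation (Theorem 1).
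- **Algorithm and matching upper bound:** One algorithm attains this constant for every $\theta^\star$ and every stationary ergodic disturbance. It remains $\delta$-correct under nonstationary, unbounded and adversarial disturbances (Theorem 2).
- **The price of a baseline:** For small gaps, the scale $(R+\alpha)^2$ is replaced by the smallest eigenvalue of a prediction-error covariance. This is tight within a factor $\pi$ for Gaussian disturbances, and exactly tight at $D=0$ (Theorem 3).

**Comparison with Prior Work.** Kim (2026) gives an efficient algorithm with a finite-sample bound. Zierahn et al. (2026) treat unstructured arms under adversarial common shifts, with bounded means and sub-Gaussian noise, and give matching bounds for that class. Both works measure performance against a worst-case bounded baseline. We give the optimal constant for each baseline process, and it can be smaller by an arbitrarily large factor. Our upper bound is asymptotic, and our algorithm is not computationally efficient. Appendix A credits the ideas we borrow from testing by betting and information theory.

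### 1.3 Notations

We write $a_{s:t}=(a_s,\dots,a_t)$, $\xi_{\le t}=(\dots,\xi_{t-1},\xi_t)$ and $\|h\|_{\mathbf A}^2=h^\top\mathbf Ah$. Mutual information is $I$, relative entropy is $\mathrm{KL}$, and logarithms are natural. For a distribution $p$ on the arms, $\bar x_p$ and $\Sigma_p$ are the mean and covariance of $x_a$ when $a\sim p$.

## 2 Setup and Preliminaries

### 2.1 Fixed-confidence BAI

**Assumption 1.** We have $\|x_i\|_2\le1$, and the differences $x_i-x_j$ span $\mathbb R^d$. The parameter $\theta^\star$ lies in the closed unit ball $\Theta$. There are at least two targets, and $z^\star$ is unique.

The span condition loses nothing when the benchmark of Kim (2026) is finite. In that case, the part of $\theta^\star$ orthogonal to the span only adds a constant to the baseline.

The parameters under which $z$ is not the unique best target form the compact set
$$\mathrm{Alt}(z)=\{\theta\in\Theta:\ z'^\top\theta\ge z^\top\theta\text{ for some }z'\in\mathcal Z\setminus\{z\}\}.$$
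An algorithm may use private randomness. It stops at a time $\tau(\delta)$ and outputs $\hat z$. It *errs* under $\theta$ if it stops with $\theta\in\mathrm{Alt}(\hat z)$, so stopping on an exact tie counts as an error.

For comparison with earlier work, define
$$\gamma(p)=\min_{z\ne z^\star}\frac{((z^\star-z)^\top\theta^\star)^2}{\|z^\star-z\|^2_{\Sigma_p^{-1}}},\qquad \tau_{\rm cov}=\frac1{\sup_p\gamma(p)},$$
where $p$ ranges over distributions with positive entries. The shifted linear benchmark $\tau^\star_{\rm lin}$ of Kim (2026) satisfies $\tau^\star_{\rm lin}\le\tau_{\rm cov}\le4\tau^\star_{\rm lin}$. The first inequality holds because a covariance is dominated by any shifted second moment. The second follows from that paper's anchor mixture.

### 2.2 Our Setup: Baselines with a Reaction Delay

Rewards are $r_t=x_{a_t}^\top\theta^\star+\xi_t$. Fix $D\in\{0,1,\dots,\infty\}$.

**Definition 1.** An *environment with delay $D$* draws $\xi_t$ from an arbitrary kernel $Q_t(\cdot\mid\xi_{1:t-1},a_{1:t-1-D})$, which may also depend on private randomness drawn at time zero. An algorithm is *$\delta$-correct for delay $D$* if it errs with probability at most $\delta$ for every $\theta\in\Theta$ and every such environment.

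The case $D=0$ is the adaptive model of Kim (2026), with no known bound on the baseline or the noise. The case $D=\infty$ allows every sequence fixed in advance.

We require correctness in all these environments. We measure speed when $(\xi_t)_{t\in\mathbb Z}$ follows an unknown stationary ergodic law $P$.

### 2.3 Residual Channels and Their Capacity

Each rival parameter $\theta$ defines an additive-noise channel with input $a_t$ and output
$$y_t^\theta=r_t-x_{a_t}^\top\theta=\xi_t+x_{a_t}^\top(\theta^\star-\theta).$$
A *policy of length $m$* draws $a_t\sim\pi_t(\cdot\mid a_{1:t-1},\xi_{\le t-1})$ for $t=1,\dots,m$. Thus the sender receives the past disturbance as feedback. Put $\mathcal F_t=\sigma(\xi_{\le t},a_{1:t})$ and $t^+=\min(t+D,m)$.

**Definition 2.** The information collected against $\theta$, and the capacity, are
$$J_m(\pi,\theta)=\sum_{t=1}^mI\big(a_t;\,y^\theta_{t:t^+}\mid\mathcal F_{t-1}\big),\qquad C_D=\sup_{m,\pi}\ \min_{\theta\in\mathrm{Alt}(z^\star)}\frac{J_m(\pi,\theta)}m.$$

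Lemma 2 shows that the minimum is attained and that $0<C_D\le\log K$. The capacity is nondecreasing in $D$. For $D=\infty$, $J_m$ is the directed information (Massey, 1990) from arms to residuals, given $\xi_{\le0}$. This is the quantity that defines feedback capacity.

For $D=\infty$, the link with communication already holds at finite length. A *code with $M$ messages* gives each message a rule for choosing $a_t$ from $\xi_{1:t-1}$. It also gives each $\theta\in\mathrm{Alt}(z^\star)$ a receiver, which guesses the message from $y^\theta_{1:n}$. The message is uniform, and the code may be random.

**Proposition 1 (Identification and coding).** *Let $D=\infty$, and let $\xi_{1:n}$ have any law.*

*(a) Suppose a $\delta$-correct algorithm outputs $z^\star$ by round $n$ with probability at least $1-\epsilon$. Then there is a code with $M$ messages for which each receiver fails with probability at most $\epsilon+M\delta$.*

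*(b) Suppose a code has $M\ge1/\delta$ messages, and all its receivers succeed together with probability at least $1-\epsilon$. Then some $\delta$-correct algorithm outputs $z^\star$ by round $n$ with probability at least $1-\epsilon$.*

## 3 Lower Bounds

**Theorem 1 (Lower bound).** *Let $\xi\sim P$ be stationary and ergodic. For each $\delta$, take any algorithm that is $\delta$-correct for delay $D$.*

*(a) For all $n$ and $\delta$,*
$$\mathbb P[\tau(\delta)\le n]\le\delta+\frac{nC_D+\log2}{\log(1/\delta)}.$$

*(b) If $D<\infty$ and $c<1/C_D$, then $\mathbb P[\tau(\delta)\le c\log(1/\delta)]\to0$ as $\delta\to0$. In particular,*
$$\liminf_{\delta\to0}\frac{\mathbb E[\tau(\delta)]}{\log(1/\delta)}\ge\frac1{C_D}.$$

**Discussion.** The theorem applies even to algorithms designed for the pair $(\theta^\star,P)$. By (a), a sample bound that holds with probability tending to one is at least $(1-o(1))\log(1/\delta)/C_D$. Since $C_D\le\log K$, this is of order $\log(1/\delta)$ even when the disturbance is zero.

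A loose prior bound on the baseline does not help. If $|\xi_t|\le R$, the environments used in the proof are bounded by $R+2$. If $D=0$ and $\xi_t$ is a baseline bounded by $R$ plus independent i.i.d. noise, they consist of a randomized baseline bounded by $R+2$ plus the same noise.

## 4 Algorithm

**Roadmap.** We first define finite tests that bet on the learner's own arms. We then fix a countable library that contains a nearly optimal test for every instance. An adversarial bandit algorithm learns which test to run.

### 4.1 Tests That Decode the Arms

A *test* consists of a length $n$, an answer $z\in\mathcal Z$, and two sequences of distributions on the arms:

- a sampling rule $\pi_t(\cdot\mid a_{1:t-1},r_{1:t-1})$;
- a decoder $q_t(\cdot\mid a_{1:t-1},y_{1:t^+},\theta)$ for $\theta\in\mathrm{Alt}(z)$, where $t^+=\min(t+D,n)$.

Both must be continuous in their real arguments and bounded away from zero. Running the test for $n$ rounds produces the *score*
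$$S=\min\Big\{K^n,\ \min_{\theta\in\mathrm{Alt}(z)}\prod_{t=1}^n\frac{q_t(a_t\mid a_{1:t-1},y^\theta_{1:t^+},\theta)}{\pi_t(a_t\mid a_{1:t-1},r_{1:t-1})}\Big\},\qquad y^\theta_t=r_t-x_{a_t}^\top\theta.$$

For each $n$, $z$ and integer $i\ge K$, consider the tests whose probabilities are all at least $1/i$. They form a separable space under locally uniform convergence. Choose a countable dense subset of each such space, and list the union as $T_1,T_2,\dots$. This *library* depends only on $\mathcal X$, $\mathcal Z$ and $D$.

**Proposition 2 (Performance of the library).** *For every $\theta^\star$, stationary ergodic $P$ and $\epsilon>0$, some library test with answer $z^\star$ and length $n$ satisfies $\mathbb E[\log S]\ge n(C_D-\epsilon)$.*

### 4.2 Algorithm for Fixed-Confidence Transductive BAI

We use Exp3.P (Auer et al., 2002). Given $j$ options, $N$ rounds, rewards in $[0,1]$ and a confidence level $\rho$, its regret is at most $5.15\sqrt{Nj\log(j/\rho)}$ with probability at least $1-\rho$ (Bubeck and Cesa-Bianchi, 2012, Theorem 3.2).

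**Algorithm 1** `DECODE-BAI`

1. Set $W_z=1$ for all $z\in\mathcal Z$.
2. For each stage $j=2,3,\dots$, restart Exp3.P with options $T_1,\dots,T_j$, horizon $j^2$ and confidence level $e^{-\sqrt j}$. Run $j^2$ epochs of $j$ rounds each. In every epoch:
   1. Obtain a test from Exp3.P. Let $n$ be its length and $z$ its answer.
   2. If $2n\le j$, wait for a uniform number of rounds in $\{0,\dots,n-1\}$, then run the test $\lfloor j/n\rfloor-1$ times in succession. Play arm 1 in all other rounds.
   3. Let $G$ be the product of the scores, with $G=1$ if there are none. Update $W_z\leftarrow W_z(1+G)/2$.
   4. Give Exp3.P the reward $\max(\log G,0)/(j\log K)$.
   5. If $W_z\ge|\mathcal Z|/\delta$, stop and output $z$.

**Rationale for the Adversarial Bandit.** Ergodic averages can converge arbitrarily slowly, so the empirically best test in a growing library may keep being a poor choice. A regret bound compares the learner with each fixed test along the realized sequence, and needs no rate of convergence.

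## 5 Upper Bounds and Optimality

Call a sequence *typical* for $P$ if
$$\frac1N\sum_{s=0}^{N-1}u(\xi_{s+1:s+n})\to\mathbb E_P[u(\xi_{1:n})]\tag{1}$$
for every $n$ and every bounded continuous $u$. By the ergodic theorem, $P$-almost every sequence is typical.

**Theorem 2 (Universal optimality).** *Algorithm 1 has the following properties, for every $\theta^\star$ and every stationary ergodic $P$.*

*(a) It is $\delta$-correct for delay $D$.*

*(b) On every disturbance sequence typical for $P$, almost surely,*
$$\limsup_{\delta\to0}\frac{\tau(\delta)}{\log(1/\delta)}\le\frac1{C_D}.$$

*(c) Suppose $\xi\sim P$ and, for each $u$, every fixed deviation in (1) has probability $O(N^{-2})$. Then the bound in (b) also holds for $\mathbb E[\tau(\delta)]$.*

**Discussion.** Theorems 1 and 2 answer Q1 and Q2. For every $D$, the optimal high-probability sample complexity is $(1+o(1))\log(1/\delta)/C_D$. For finite $D$, Algorithm 1 satisfies $\tau(\delta)/\log(1/\delta)\to1/C_D$ in probability. Under the condition in (c), which covers exponentially mixing processes, it is then also optimal in expectation.

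The proofs use little about the question being asked. They need finitely many answers, compact sets $\mathrm{Alt}(z)$, and a parameter $\theta^\star$ lying in all of these sets except one. Both theorems therefore also hold for top-$m$ identification, which Kim (2026) left open.

## 6 The Price of a Baseline

Suppose $\mathbb E[\xi_0^2]<\infty$. Let $\Gamma_D$ be the error covariance of the best affine prediction of $(\xi_1,\dots,\xi_{D+1})$ from $\xi_{\le0}$. Define
$$\sigma_D^2=\lambda_{\min}(\Gamma_D),\qquad\sigma_\infty^2=\inf_{D<\infty}\sigma_D^2.$$
Write the Wold decomposition as $\xi_t=\mu_t+\sum_{j\ge0}b_je_{t-j}$, where $\mu$ is linearly predictable from the remote past. We say that $P$ has *Gaussian innovations* if each $e_t$ is standard normal and independent of $\xi_{\le t-1}$.

**Theorem 3 (Effective noise level).** *Let $P$ be stationary and ergodic with finite variance. Let $\theta^\star=\varepsilon\theta_0$ with $\theta_0$ fixed, and let $\varepsilon\downarrow0$.*

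*(a) We have*
$$\limsup\frac{1/C_D}{\tau_{\rm cov}}\le\min\{2\pi\sigma_D^2,\ 2\sigma_0^2\}.$$

*(b) If $P$ has Gaussian innovations, then*
$$\liminf\frac{1/C_D}{\tau_{\rm cov}}\ge2\sigma_D^2.$$

**Discussion.** The geometry found by Kim (2026) survives, and $\sigma_D^2$ is the noise level that multiplies it. Let $f$ be the spectral density of $\xi$, normalized so that unit white noise has $f=1$. Classical prediction theory (Grenander and Szegő, 1958) gives
$$\sigma_0^2=\exp\Big(\frac1{2\pi}\int_{-\pi}^\pi\log f\Big),\qquad\sigma_\infty^2=\operatorname{ess\,inf}f.$$
This answers Q3, as three examples show.

- *Cycles are free.* The experiments of Kim (2026) use $\nu_t=1+\sin(2t)$ with standard normal noise. Such a sequence is almost surely typical for its random-phase version, which has $\sigma_D=1$ at any amplitude. Its small-gap complexity is $2\tau_{\rm cov}\log(1/\delta)$, the same as with no baseline.
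- *Reactivity has an unbounded price.* Take $\nu_t=R(g_t+g_{t-1})$ with i.i.d. standard normal $g_t$ and independent standard normal noise. Then $\sigma_0^2\ge R^2$, while $\sigma_\infty^2=1$.
- *A short delay already helps.* For $\xi_t=g_t+g_{t-1}$, we have $\sigma_D^2=4\sin^2\frac{\pi}{4D+6}$. A delay of $D$ saves a factor of order $D^2$.

## 7 Conclusion

With an unrestricted baseline, identifying the best arm takes as long as sending $\log(1/\delta)$ nats through the residuals of every rival parameter. This rate can be reached without knowing the baseline. Two questions remain. One is to attain it efficiently, with finite-sample bounds, for structured classes of baselines. The other concerns the expected stopping time at $D=\infty$, where integrating Theorem 1(a) gives only the constant $1/(2C_\infty)$.

# Supplementary Materials

## A Additional Discussion of Related Work

**Betting on Assignments.** Duan et al. (2022) test for treatment effects by betting on random assignments. Grünwald et al. (2024) show that, for i.i.d. data and a given assignment law, the optimal growth rate of such bets is a conditional mutual information. Our scores at $D=0$ are built from bets of this kind. We additionally optimize the experiment, refute a continuum of parameters at once, allow look-ahead, and learn an arbitrary ergodic law.

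**Information Theory.** The correspondence between tests and codes in Proposition 1 follows the approach of Polyanskiy et al. (2010). Permuter et al. (2011) interpret directed information as an exponent for testing causal influence. Naiss and Permuter (2013) use its variational form. Shrader and Permuter (2009) study compound finite-state channels with output feedback, whereas our sender sees the past noise, which is common to all the channels. Modak et al. (2023) study binary testing between adversarial channels.

**Other Tools.** Competing with a countable dense family on ergodic data is a standard device in universal prediction (Algoet, 1992). The Gaussian sign rounding in Appendix G is the one behind the $2/\pi$ bound of Nesterov (1998).

## B Two Lemmas on Decoders

Fix a policy $\pi$ of length $m$ and a parameter $\theta$. Write $y=y^\theta$, and let $\mathbb P$ be the law of $(\xi_{\le0},a_{1:m},y_{1:m})$. Since $\mathcal F_{t-1}=\sigma(\xi_{\le0},a_{1:t-1},y_{1:t-1})$, we may view $\pi_t$ as a function of these variables.

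Let $Q$ be an environment with delay $D$ whose private randomness is $\xi_{\le0}$. Let $\mathbb P^Q$ be the law obtained by drawing $\xi_{\le0}$ from $P$, each $y_t$ from $Q_t$, and each $a_t$ from $\pi_t$.

In this appendix, a *decoder* is any sequence of kernels $q_t(\cdot\mid\xi_{\le0},a_{1:t-1},y_{1:t^+})$. Let $q_t^\star$ be the conditional law of $a_t$ given these variables under $\mathbb P$. Put
$$\iota_t=\log\frac{q^\star_t(a_t)}{\pi_t(a_t)},\qquad\text{so that}\qquad J_m(\pi,\theta)=\sum_{t=1}^m\mathbb E[\iota_t].$$

**Lemma 1.** *(i) For every decoder and every environment with delay $D$, we have $\mathbb E^Q\prod_{t\le m}q_t(a_t)/\pi_t(a_t)\le1$.*

*(ii) We have $J_m(\pi,\theta)=\min_Q\mathrm{KL}(\mathbb P\,\|\,\mathbb P^Q)$. There is a minimizer $Q^\star$ with $d\mathbb P/d\mathbb P^{Q^\star}=\exp(\sum_t\iota_t)$.*

*Proof.* Order the variables as
$$\xi_{\le0},\ y_1,\dots,y_{D+1},\ a_1,\ y_{D+2},\ a_2,\ \dots,$$
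omitting indices above $m$. In this order, the variables preceding $y_t$ are exactly those available to $Q_t$. The variables preceding $a_t$ are exactly those available to $q_t$.

Hence the kernels $Q_t$ and $q_t$ together define a probability law. Reweighting $\mathbb P^Q$ by $\prod_tq_t/\pi_t$ gives this law, restricted to $\{\prod_t\pi_t>0\}$. This proves (i).

Gibbs' variational inequality states that $\mathrm{KL}(\mathbb P\|\mathbb P')\ge\mathbb E[L]$ whenever $\mathbb E'[e^L]\le1$. With (i) applied to $q^\star$, it gives $\mathrm{KL}(\mathbb P\|\mathbb P^Q)\ge J_m$.

Now let $Q_t^\star$ be the conditional law of $y_t$ given its predecessors under $\mathbb P$. By the chain rule, $\mathbb P$ is generated by $Q^\star$ and $q^\star$. Also, $\prod_t\pi_t>0$ holds $\mathbb P$-almost surely. This gives the stated density, and hence equality. ∎

Call a decoder *regular* if it is continuous, is bounded away from zero, and uses finitely many coordinates of $\xi_{\le0}$.

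**Lemma 2.** *(i) We have $J_m(\pi,\theta)=\sup_q\sum_t\mathbb E\log(q_t(a_t)/\pi_t(a_t))$, where $q$ ranges over a fixed countable set of regular decoders. This holds for any law of $\xi$. In particular, $J_m(\pi,\cdot)$ is lower semicontinuous.*

*(ii) If policies are run in succession, the information of the combined policy is at least the sum of their informations.*

*(iii) Suppose the arms are i.i.d. from a distribution with positive entries. For each $\rho>0$, there is a positive lower bound on $J_m/m$ that holds for all $m$ and all $\rho\le\|\theta^\star-\theta\|_2\le2$. Consequently $0<C_D\le\log K$.*

*Proof.* (i) No decoder has a larger expected logarithm than $q^\star$. The decoder $(1-\eta)q_t^\star+\eta/K$ loses at most $-\log(1-\eta)$ per round. It can be approximated in $L^1$ by continuous functions of finitely many coordinates with the same lower bound $\eta/K$, and the logarithm is Lipschitz on that range.

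For each number of coordinates and each rational lower bound, a countable set that is dense under locally uniform convergence suffices. For a regular decoder, the expectation is continuous in $\theta$ by dominated convergence. A supremum of continuous functions is lower semicontinuous.

(ii) Use each policy's optimal decoder on its own block, and apply stationarity.

(iii) Since $a_t$ is independent of $\mathcal F_{t-1}$, each summand is at least $I(a_1;\xi_1+x_{a_1}^\top h)$, where $h=\theta^\star-\theta$. For $h\ne0$, two arms give different shifts. No probability law on $\mathbb R$ is invariant under a nonzero shift, so this information is positive. It is lower semicontinuous as in (i), and so has a positive minimum on $\rho\le\|h\|_2\le2$.

Finally, $\theta^\star$ has positive distance from $\mathrm{Alt}(z^\star)$, and every summand of $J_m$ is at most $\log K$. ∎

## C Proof of Proposition 1

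(a) Draw $M$ independent seeds for the algorithm. To send a message, run the algorithm with that seed on the rewards $x_{a_t}^\top\theta^\star+\xi_t$, playing arm 1 after it stops.

The receiver for $\theta$ simulates every seed with parameter $\theta$ and the fixed disturbance sequence $y^\theta_{1:n}$. It returns a seed that outputs $z^\star$ by round $n$. For the seed that was sent, the simulation reproduces the true run, so this seed qualifies with probability at least $1-\epsilon$. Every other seed is independent of $y^\theta$, and by correctness it qualifies with probability at most $\delta$. A union bound finishes the proof.

(b) Draw a uniform message and encode it, using $r_t-x_{a_t}^\top\theta^\star$ as feedback. Output $z^\star$ if every receiver recovers the message, and otherwise never stop.

If the true parameter is some $\theta\in\mathrm{Alt}(z^\star)$, then $y^\theta$ is the disturbance, which is independent of the message. The receiver for $\theta$ then succeeds with probability $1/M\le\delta$. ∎

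## D Proof of Theorem 1

Let the algorithm play arm 1 after stopping. Integrating out its seed gives kernels $\pi_t(a_t\mid a_{1:t-1},r_{1:t-1})$ and a function
$$\psi(a_{1:n},r_{1:n})=\mathbb P[\tau\le n,\ \hat z=z^\star\mid a_{1:n},r_{1:n}].$$
Neither depends on the parameter or the environment, because the environment does not see the seed.

Put $\alpha=\mathbb E[\psi]$. Correctness gives $\mathbb P[\tau\le n]\le\alpha+\delta$.

Fix $\theta\in\mathrm{Alt}(z^\star)$ and apply Lemma 1 with horizon $n$. Since $r_t=x_{a_t}^\top\theta+y_t$, the law $\mathbb P^{Q^\star}$ describes the same algorithm facing the parameter $\theta$ in an environment with delay $D$. Therefore $\mathbb E^{Q^\star}[\psi]\le\delta$.

### D.1 Part (a)

Data processing gives
$$J_n(\pi,\theta)=\mathrm{KL}(\mathbb P\|\mathbb P^{Q^\star})\ge\alpha\log(1/\delta)-\log2.$$
The minimum of the left side over $\theta\in\mathrm{Alt}(z^\star)$ is at most $nC_D$. Rearranging proves (a). ∎

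### D.2 Part (b)

Fix $m>D$.

**Step 1: one prior on rivals works against all policies.** Run several policies of length $m$ in succession, with repetitions. Lemma 2(ii) shows that
$$\min_{\theta\in\mathrm{Alt}(z^\star)}\sum_iw_iJ_m(\pi^i,\theta)\le mC_D$$
for rational convex weights $w_i$. By boundedness, the same holds for all convex weights.

The minimax theorem of Fan (1953) allows the minimum and supremum to be exchanged for a bi-affine function that is lower semicontinuous in a minimizing variable ranging over a compact convex set. We apply it to probability measures on $\mathrm{Alt}(z^\star)$ and finite mixtures of policies, using Lemma 2(i). It yields a measure $\lambda$ such that
$$\int J_m(\pi',\theta)\,\lambda(d\theta)\le mC_D\quad\text{for every policy }\pi'.$$

**Step 2: conditioning on the past.** Let $J_m(\pi',\theta\mid\xi_{\le0})$ be the information computed under the conditional law given $\xi_{\le0}$. It is jointly measurable by Lemma 2(i). Define
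$$V(\xi_{\le0})=\operatorname*{ess\,sup}_{\pi'}\int J_m(\pi',\theta\mid\xi_{\le0})\,\lambda(d\theta)\in[0,m\log K].$$
A policy can choose between two given policies on the basis of $\xi_{\le0}$. The family in this supremum is therefore closed under maxima. So $V$ is an increasing limit of its members, and $\mathbb E[V]\le mC_D$.

**Step 3: splitting into blocks.** Let $n=\lfloor c\log(1/\delta)\rfloor$. For fixed $\theta$, put $\Lambda=\sum_{t\le n}\iota_t$. The log-sum inequality gives
$$\mathbb E[\psi\Lambda]\ge\alpha\log(\alpha/\delta)\ge\alpha\log(1/\delta)-1.\tag{2}$$

Fix an offset $o\in\{0,\dots,m-1\}$. For $0\le s\le n-m$ with $s\equiv o\pmod m$, set
$$\Lambda_s=\sum_{t=s+1}^{s+m-D}\iota_t.$$
This variable is $\mathcal F_{s+m}$-measurable. Let $\pi^{(s)}$ be the continuation of $\pi$ after the arms $a_{1:s}$. The omitted informations are nonnegative, so
$$\mathbb E[\Lambda_s\mid\mathcal F_s]\le J_m(\pi^{(s)},\theta\mid\xi_{\le s}).\tag{3}$$

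Each $\iota_t$ is a difference of two log-probabilities of the realized arm. Hence $\mathbb E|\iota_t|\le2\log K$ and $\mathbb E[\iota_t^2]\le4K$. The sums $\Lambda_s$ omit at most $nD/m+2m$ rounds, and the differences $\Lambda_s-\mathbb E[\Lambda_s\mid\mathcal F_s]$ are orthogonal. It follows that
$$\mathbb E\Big|\Lambda-\sum_s\mathbb E[\Lambda_s\mid\mathcal F_s]\Big|\le\mathrm{err}:=2\Big(\frac{nD}m+2m\Big)\log K+2\sqrt{Kmn}.$$

Combine this with (2) and (3), and integrate over $\theta\sim\lambda$. There are finitely many values of $a_{1:s}$, so the integral of the right side of (3) is at most $V(\xi_{\le s})$ almost surely. Averaging over $o$ gives
$$\alpha\log(1/\delta)-1\le\mathbb E\Big[\frac\psi m\sum_{s=0}^{n-1}V(\xi_{\le s})\Big]+\mathrm{err}\le\alpha nC_D+o(n)+\mathrm{err},$$
where the last step uses the $L^1$ ergodic theorem.

Dividing by $\log(1/\delta)$ yields
$$(1-cC_D)\limsup_{\delta\to0}\alpha\le\frac{2cD\log K}m.$$
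Since $m$ is arbitrary, $\alpha\to0$. The bound on $\mathbb E[\tau(\delta)]$ follows by letting $c\uparrow1/C_D$. ∎

## E Proof of Proposition 2

It suffices to obtain the rate $C_D-5\epsilon$. Choose $m$ and $\pi$ with $J_m(\pi,\theta)\ge m(C_D-\epsilon)$ on $\mathrm{Alt}(z^\star)$.

**Step 1: a decoder that is continuous in $\theta$.** By Lemma 2(i), each $\theta\in\mathrm{Alt}(z^\star)$ has a regular decoder whose expected log-ratio exceeds $m(C_D-2\epsilon)$ on a neighborhood of $\theta$.

Take a finite subcover, with decoders $q^i$ and a subordinate continuous partition of unity $\phi_i$. Define $q_t=\sum_i\phi_i(\theta)q_t^i$. By concavity of the logarithm, this decoder achieves $m(C_D-2\epsilon)$ on all of $\mathrm{Alt}(z^\star)$.

**Step 2: a continuous policy.** Approximate each function $\pi_t(\cdot\mid a_{1:t-1},\cdot)$ in $L^1(P)$ by one that is continuous, is bounded away from zero, and uses finitely many coordinates. The function $\log q_t$ is uniformly bounded, and $x\log x$ is uniformly continuous on $[0,1]$. So the expected log-ratio changes arbitrarily little, uniformly in $\theta$.

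We now have a block of length $m$ that uses $k$ past disturbances, for some finite $k$. Its log-ratio $\ell(a_{1:m},\xi,\theta)$ is continuous and bounded by a constant $b$. The conditional mean $v(\xi,\theta)=\mathbb E[\ell\mid\xi]$ satisfies
$$\mathbb E[v(\xi,\theta)]\ge m(C_D-3\epsilon)\quad\text{for all }\theta\in\mathrm{Alt}(z^\star).$$

**Step 3: refuting all rivals at once.** Form an experiment of length $n=k+N(N+1)m$. It starts with $k$ idle rounds, in which $\pi_t$ and $q_t$ are both uniform. Then come $N$ groups of length $(N+1)m$. Each group runs $N$ consecutive blocks after an independent uniform offset in $\{0,\dots,m-1\}$, and is otherwise idle.

The sampling rule computes past disturbances as $r_s-x_{a_s}^\top\theta^\star$. The decoder computes them as $y_s-x_{a_s}^\top(\theta^\star-\theta)$. Thus, for fixed offsets, the experiment is a test in the sense of Section 4.1.

Let $L(\theta)$ be the total log-ratio, and let $\xi^{(s)}$ be $\xi$ shifted by $s$. Given $\xi$, the groups are independent, and each contributes at most $Nb$ in absolute value. Therefore
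$$\operatorname{Var}(L(\theta)\mid\xi)\le N^3b^2,\qquad\Big|\mathbb E[L(\theta)\mid\xi]-\frac1m\sum_{s=k}^{n-1}v(\xi^{(s)},\theta)\Big|\le Nb.$$
By the ergodic theorem, $L(\theta)/n\to\mathbb E[v(\xi,\theta)]/m$ in $L^1$ for each $\theta$, as $N\to\infty$.

To make this uniform, put
$$\omega_\rho(\xi)=\max_{a_{1:m}}\sup_{\|\theta-\theta'\|_2\le\rho}|\ell(a_{1:m},\xi,\theta)-\ell(a_{1:m},\xi,\theta')|.$$
Dominated convergence gives $\mathbb E[\omega_\rho]\to0$ as $\rho\to0$. Stationarity gives
$$\mathbb E\sup_{\|\theta-\theta'\|_2\le\rho}|L(\theta)-L(\theta')|\le N^2\,\mathbb E[\omega_\rho].$$
A finite $\rho$-net now shows that $\mathbb E\sup_\theta|L(\theta)/n-\mathbb E[v(\xi,\theta)]/m|\to0$.

Since $C_D\le\log K$, we obtain $\mathbb E[\log S]\ge n(C_D-4\epsilon)$ for large $N$. Some fixed choice of offsets does at least as well as this average.

**Step 4: moving to the library.** Approximate this test locally uniformly by library tests with a common positive lower bound. For each sequence of arms and disturbances, the sampling probabilities converge. The scores also converge, because $\mathrm{Alt}(z^\star)$ is compact. Their logarithms are uniformly bounded, so $\mathbb E[\log S]$ converges. ∎

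## F Proof of Theorem 2

### F.1 Correctness

Let $\theta$ be the true parameter, and suppose $\theta\in\mathrm{Alt}(z)$. The score of a test with answer $z$ is at most its product of ratios at $\theta$, where $y^\theta$ is the disturbance.

Condition on the environment's private randomness and on everything before a run of this test. The environment still has delay $D$, so the argument of Lemma 1(i) bounds the conditional mean of the score by one. Hence $W_z$ is a nonnegative supermartingale, and Ville's inequality gives
$$\mathbb P\big[\sup W_z\ge w\big]\le1/w.\tag{4}$$
Taking $w=|\mathcal Z|/\delta$ and a union bound over $z$ proves (a).

### F.2 Bounding Sample Complexity

The sampling rule does not depend on $\delta$, so we let it run forever. Stage $J$ ends at time $t_J=\sum_{j=2}^Jj^3\sim J^4/4$.

Fix $\epsilon<C_D/3$. Let $T$ be the test from Proposition 2, with length $n$. The function $u(\xi_{1:n})=\mathbb E[\log S\mid\xi_{1:n}]$ is bounded and continuous.

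Condition on the disturbance sequence. Draw in advance the coins that each test would use in each epoch. This fixes a table of rewards for Exp3.P, with independent entries across epochs.

Consider an epoch covering rounds $s_0+1,\dots,s_0+j$, with $j\ge2n$. Averaging over the offset shows that the entry of $T$, multiplied by $j\log K$, has mean at least
$$\mathbb E[\log G]\ge\frac1n\sum_{s=s_0}^{s_0+j-1}u(\xi_{s+1:s+n})-2\|u\|_\infty.\tag{5}$$

Let $\mathcal E_J$ be the event on which the following all hold.

1. In every stage $j\in[\sqrt J,J]$, Exp3.P meets its regret bound, which is $O(j^{7/4})$.
2. In every such stage, the total of the entries of $T$ is at least its mean minus $j^{7/4}$.
3. For every $z\ne z^\star$, we have $\log W_z\le J$ at all times.

By the Exp3.P guarantee, Hoeffding's inequality and (4), for large $J$,
$$\mathbb P[\mathcal E_J^c\mid\xi]\le2Je^{-J^{1/4}}+|\mathcal Z|e^{-J}.\tag{6}$$

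Each epoch increases $\sum_z\log W_z$ by at least $\max(\log G,0)-\log2$. There are $O(J^3)$ epochs up to stage $J$, and the stages before $\sqrt J$ take $O(J^2)$ rounds. On $\mathcal E_J$, summing (5) therefore gives
$$\log W_{z^\star}(t_J)\ge\frac1n\sum_{s=0}^{t_J-1}u(\xi_{s+1:s+n})-O(J^{15/4}),\tag{7}$$
with a deterministic error term.

**Part (b).** By Borel–Cantelli, $\mathcal E_J$ holds for all large $J$ almost surely. On a typical sequence, (7) and Proposition 2 then give
$$\log W_{z^\star}(t_J)\ge(C_D-3\epsilon)t_J\tag{8}$$
for all large $J$. The algorithm has stopped once the right side reaches $\log(|\mathcal Z|/\delta)$. Since $t_{J+1}/t_J\to1$ and $\epsilon$ is arbitrary, (b) follows.

**Part (c).** Let $p_J$ be the probability that (8) fails. The hypothesis, together with (6) and (7), gives $p_J=O(J^{-8})$. Let $J_\delta$ be the first $J$ with $(C_D-3\epsilon)t_J\ge\log(|\mathcal Z|/\delta)$. Then
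$$\mathbb E[\tau(\delta)]\le t_{J_\delta}+\sum_{J\ge J_\delta}(J+1)^3p_J=t_{J_\delta}+O(1),$$
which proves (c). ∎

## G Proof of Theorem 3

We have $C_\infty\ge C_D\ge C_0$. Also, for policies of length $m$, the delays $\infty$ and $m-1$ give the same information. It therefore suffices to prove (9) and (10) below for finite $D$, together with the sharp constant for $D=0$.

Write $h=\theta^\star-\theta$. For $p$ with positive entries, $\gamma(p)$ is the minimum of $\|h\|^2_{\Sigma_p}$ over all $\theta\in\mathbb R^d$ under which $z^\star$ is not uniquely best. This is the formula for the distance to a half-space. Both $\gamma(p)$ and $1/\tau_{\rm cov}$ are proportional to $\varepsilon^2$.

### G.1 The Bound $2\pi\sigma_D^2$

Fix $p$ with positive entries and a number $s>\sigma_D$. Let $(\beta_0,\dots,\beta_D)$ be a unit eigenvector of $\Gamma_D$ for the eigenvalue $\sigma_D^2$. By the definition of $\Gamma_D$, there is a finite filter
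$$\zeta_t(\xi)=\sum_{j=0}^D\beta_j\xi_{t+j}-c_0-\sum_{j=1}^kc_j\xi_{t-j}\qquad\text{with}\qquad\mathbb E[\zeta_t(\xi)^2]\le s^2.$$

Use the following policy of length $m$. Draw arms $i,i'$ independently from $p$, and draw i.i.d. standard normal variables $g_t$. Put $\chi_t=\operatorname{sign}(\sum_{j=0}^D\beta_jg_{t-j})$. Play $i$ if $\chi_t=1$, and play $i'$ otherwise.

With $w=(x_i-x_{i'})^\top h$, the centered residual is
$$\tilde y_t=y_t-\tfrac12(x_i+x_{i'})^\top h=\xi_t+\tfrac12w\chi_t.$$
We have $\mathbb E[g_t\chi_{t+j}]=\sqrt{2/\pi}\,\beta_j$ for $0\le j\le D$, and this expectation is zero for $j<0$. Hence
$$\mathbb E[g_t\zeta_t(\tilde y)\mid i,i']=\frac w{\sqrt{2\pi}},\qquad\mathbb E[\zeta_t(\tilde y)^2\mid i,i']\le s^2+\kappa w^2,$$
where $\kappa$ depends only on the filter. Define
$$L=\sum_{t=k+1}^{m-D}\Big(\lambda g_t\zeta_t(\tilde y)-\tfrac12\lambda^2\zeta_t(\tilde y)^2\Big),\qquad\lambda=\frac w{\sqrt{2\pi}\,(s^2+\kappa w^2)}.$$

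Adjoin the seed $(i,i',g)$ to $\mathbb P$ and to $\mathbb P^{Q^\star}$. Under both laws, its conditional law given the other variables is its law given $a_{1:m}$. The relative entropy therefore remains $J_m$.

Under $\mathbb P^{Q^\star}$, the values $y_{1:t+D}$ are generated using only the arms $a_{1:t-1}$. So $g_t$ is independent of these values, of $(i,i')$ and of the earlier $g$'s, jointly. It follows that $\mathbb E^{Q^\star}[e^L]=1$. Gibbs' inequality gives
$$J_m\ge\mathbb E[L]\ge(m-k-D)\,\mathbb E\Big[\frac{w^2}{4\pi(s^2+\kappa w^2)}\Big].$$

Now $\mathbb E[w^2]=2\|h\|^2_{\Sigma_p}$. Also $\kappa w^2\le\kappa'\|h\|_{\Sigma_p}^2$, where $\kappa'=4\kappa/\lambda_{\min}(\Sigma_p)$. On $\mathrm{Alt}(z^\star)$ we have $\|h\|^2_{\Sigma_p}\ge\gamma(p)$. Letting $m\to\infty$ yields
$$C_D\ge\frac{\gamma(p)}{2\pi(s^2+\kappa'\gamma(p))}.\tag{9}$$
Let $\varepsilon\to0$, optimize over $p$, and let $s\downarrow\sigma_D$.

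### G.2 The Bound $2\sigma_0^2$

Take $D=0$, $\beta_0=1$ and the filter above. Draw the arms i.i.d. from $p$. Put $w_a=(x_a-\bar x_p)^\top h$ and $\tilde y_t=y_t-\bar x_p^\top h=\xi_t+w_{a_t}$.

For $t>k$, use the decoder $q_t(a)\propto p_a\exp(w_a\zeta_t(\tilde y)/s^2)$. Its expected log-ratio is
$$\frac{\|h\|^2_{\Sigma_p}}{s^2}-\mathbb E\log\sum_ap_a\exp\big(w_a\zeta_t(\tilde y)/s^2\big).$$
By Hoeffding's lemma, the logarithm lies between zero and a constant multiple of $\|h\|_2^2\,\zeta_t(\tilde y)^2$. Taylor expansion and dominated convergence show that its mean is
$$\frac{\|h\|^2_{\Sigma_p}\,\mathbb E[\zeta_t(\xi)^2]}{2s^4}+o(\|h\|_2^2).$$
Each round $t>k$ thus contributes at least $(1-o(1))\|h\|^2_{\Sigma_p}/(2s^2)$ as $h\to0$, uniformly in $t$.

When $h$ is bounded away from zero, Lemma 2(iii) gives a positive lower bound that does not depend on $\varepsilon$. Hence $C_0\ge(1-o(1))\gamma(p)/(2s^2)$ as $\varepsilon\to0$. Optimizing over $p$ and $s$ completes part (a).

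### G.3 The Gaussian Lower Bound

We may assume $\sigma_D>0$, so that $b_0\ne0$. Let $\mathbf B_m$ be the $m\times m$ lower-triangular Toeplitz matrix of the Wold coefficients. Then $\Gamma_D=\mathbf B_{D+1}\mathbf B_{D+1}^\top$, so $\|\mathbf B_{D+1}^{-1}\|=1/\sigma_D$.

We use the Carathéodory–Fejér theorem (see Sarason, 1967). It states that any $D+1$ numbers are the first Taylor coefficients of an analytic function on the unit disc whose supremum norm equals the operator norm of their lower-triangular Toeplitz matrix. For real data, symmetrization makes all the coefficients real. Every Toeplitz matrix formed from these coefficients has norm at most that supremum.

Apply the theorem to the first column of $\mathbf B_{D+1}^{-1}$. For every $m$, we obtain a lower-triangular Toeplitz matrix $\mathbf F$ with $\|\mathbf F\|\le1/\sigma_D$, such that $\mathbf B_m^{-1}-\mathbf F$ vanishes on the main diagonal and the first $D$ subdiagonals.

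Fix any policy of length $m$. Let $p$ be its expected allocation, and put $w_t=(x_{a_t}-\bar x_p)^\top h$. Define
$$U=\mathbf B_m^{-1}\big(y_{1:m}-\mathbb E[\xi_{1:m}\mid\xi_{\le0}]-(\bar x_p^\top h)\mathbf 1\big).$$
Given $\xi_{\le0}$, the vectors $U_{1:t}$ and $y_{1:t}$ determine each other. Under $\mathbb P$, we have $U=e+\mathbf B_m^{-1}w$.

Let the environment $Q$ generate $U=e+(\mathbf B_m^{-1}-\mathbf F)w$ instead. Coordinate $t$ uses only the arms $a_{1:t-1-D}$, so $Q$ has delay $D$. Given the past and $a_t$, the variable $U_t$ is Gaussian with unit variance under both laws, and the two means differ by $(\mathbf Fw)_t$. Lemma 1(ii) and the chain rule give
$$J_m(\pi,\theta)\le\tfrac12\,\mathbb E\|\mathbf Fw\|_2^2\le\frac{m\,\|h\|^2_{\Sigma_p}}{2\sigma_D^2}.\tag{10}$$

It remains to choose a rival inside $\Theta$. Fix $\eta\in(0,1)$, let $p_0$ be uniform, and put $p'=(1-\eta)p+\eta p_0$. The law of total covariance gives
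$$\Sigma_{p'}\succeq(1-\eta)\Sigma_p+\eta\Sigma_{p_0}.$$
The parameter $\theta$ attaining $\gamma(p')$ satisfies $\|h\|^2_{\Sigma_{p'}}\le1/\tau_{\rm cov}$. Hence $\|h\|_2=O(\varepsilon/\sqrt\eta)$ uniformly in $p$, and $\theta\in\mathrm{Alt}(z^\star)$ for small $\varepsilon$. By (10),
$$C_D\le\frac1{2(1-\eta)\sigma_D^2\,\tau_{\rm cov}}$$
for all small $\varepsilon$, with a threshold that does not depend on $D$. Letting $\eta\downarrow0$ proves (b). ∎
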